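# Stability of Elliptic Forward Maps on Metric Graphs: Sharp Dependence on the Number of Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the stability of elliptic and fractional elliptic forward maps on compact metric graphs deteriorates with the number $n$ of edges. The forward map sends $u$ to the solution of $(1-\nabla\cdot e^u\nabla)^\beta p=f$. Bolin, Li, and Sanz-Alonso established local Lipschitz bounds for $\beta\ge1$, with an unspecified dependence on the graph. We find the order of the worst Lipschitz constant over all graphs with at most $n$ edges and all $\|u\|_{L^\infty}\le1$. For square-integrable sources and the $H^1$ norm, stability extends to $\beta=1/2$ and no further, and at $\beta=1/2$ the constant has order $\log\log n$. For bounded sources and the uniform norm, it has order $\sqrt{\log n}$ for every fixed $\beta>0$. The lower bounds hold on graphs of maximum degree three. The matching upper bounds allow arbitrary edge lengths and bounded measurable $u$.

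## 1 Introduction

Metric graphs describe roads, rivers, and other networks on which diffusion takes place along one-dimensional edges [4]. Such networks can have a very large number of edges, some of them very short. An estimate for a differential equation on a network is therefore most useful when its dependence on the network is known.

Bolin, Li, and Sanz-Alonso [6] formulated the Bayesian recovery of a log-diffusion coefficient $u$ on a compact metric graph $\Gamma$. Their work extends the Euclidean theory of [9, 12] and builds on the regularity theory of [5]. Its main technical result, [6, Theorem 4.1], concerns the map $\mathcal F$ from $u$ to the solution of an elliptic equation of fractional order $\beta\ge1$. It gives
$$
\|\mathcal F(u_1)-\mathcal F(u_2)\|_V\le c(\beta,\|f\|_{L^2},\Gamma)\,e^{(\beta+2)M}\|u_1-u_2\|_{L^\infty},\qquad M=\max_i\|u_i\|_{L^\infty}, \tag{1.1}
$$
for $V=H^1(\Gamma)$ and $V=L^\infty(\Gamma)$. We ask how far $\beta$ can be lowered, and whether the dependence on $\Gamma$ can be removed. Since every edge is an interval, one might hope for the same constants as on an interval.

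The order $\beta=1/2$ is tied to Kato's square root problem [13], solved on the line in [8], in Euclidean space in [2], and on a class of manifolds in [18]. McIntosh [17] showed that there is no abstract version of these results; see also [1, Section 3]. For $d\times d$ matrices, the corresponding perturbation constant has order $\log d$ [16], like the norm of triangular truncation [14]. Maas and van Neerven [15] transferred abstract counterexamples to infinite-dimensional Ornstein–Uhlenbeck operators by restricting to linear functions. For pointwise estimates, the closest work is on the sensitivity of random walks to bounded changes of conductances [3, 10].

To our knowledge, the dependence of (1.1) on the size of the graph has not been determined before. We prove two sharp laws for the worst case over graphs with at most $n$ edges and coefficients with $M\le1$.

- For $f\in L^2$ and $V=H^1$, the constant at $\beta=1/2$ has order $\log\log n$. We also find the transition to a graph-independent constant as $\beta$ increases from $1/2$ to $1$.
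- For $f\in L^\infty$ and $V=L^\infty$, the constant has order $\sqrt{\log n}$ for every fixed $\beta>0$.

The first lower bound realizes McIntosh's mechanism with a real scalar coefficient, on the part of a high-dimensional lattice that lies in a thin rotated box. The second adapts the biased binary tree of [3, 10]. For the first upper bound, we show that each edge interacts with the rest of the graph over only $O(\log n)$ dyadic frequency scales, whatever the edge lengths. For the second, we test the equation for Green's function against its logarithm, a device that also appears for discrete graphs in [7].

Section 2 collects background, and Section 3 defines the quantities that we estimate. Section 4 states and proves the main results. Section 5 lists open questions.

## 2 Background

### 2.1 Metric Graphs and Function Spaces

Throughout, $\Gamma$ is a connected metric graph with finitely many edges $e$ of lengths $\ell_e\in(0,\infty)$, and $|\Gamma|$ is its total length. Functions are real-valued, and primes denote derivatives along oriented edges. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Gamma)$, and $\|\cdot\|_\infty$ for the uniform norm. For matrices, $\|\cdot\|$ is the operator norm.

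The space $H^1(\Gamma)$ consists of the continuous functions that are $H^1$ on every edge, with $\|v\|_{H^1}^2=\|v\|^2+\|v'\|^2$. Its dual is $H^{-1}(\Gamma)$. Constants $c,C>0$ are absolute unless a subscript indicates otherwise.

On an interval $J$ with $|J|\ge2^{-j}$, we have
$$
\sup_J|v|^2\le 2^{j+1}\|v\|_{L^2(J)}^2+2^{-j}\|v'\|_{L^2(J)}^2. \tag{2.1}
$$

### 2.2 Quantum Graphs

For $u\in L^\infty(\Gamma)$, set $a=e^u$, and let $L_u$ be the self-adjoint operator associated with the form $\int_\Gamma(vw+av'w')$ on $H^1(\Gamma)$. It acts as $v-(av')'$. Functions in its domain satisfy the Kirchhoff condition: the outward fluxes $av'$ sum to zero at each vertex. The operator has compact resolvent and $L_u\ge1$. If $\|u\|_\infty\le M$, then
$$
e^{-M/2}\|v\|_{H^1}\le\|L_u^{1/2}v\|\le e^{M/2}\|v\|_{H^1},\qquad \|L_u^{-1/2}\varphi\|\le e^{M/2}\|\varphi\|_{H^{-1}}. \tag{2.2}
$$
We have set the reaction coefficient $\kappa$ of [6] equal to one. Dilating the edges reduces any constant $\kappa>0$ to this case and preserves their number.

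Let $R_t=(t+L_u)^{-1}$ for $t\ge0$. Put $\nu_\beta(dt)=\pi^{-1}\sin(\pi\beta)t^{-\beta}dt$ for $0<\beta<1$, and let $\nu_1$ be the unit mass at zero. For $0<\beta\le1$ and $\lambda>0$,
$$
\lambda^{-\beta}=\int\frac{\nu_\beta(dt)}{t+\lambda},\qquad L_u^{-\beta}=\int R_t\,\nu_\beta(dt). \tag{2.3}
$$
In particular, $\nu_\beta(dt)/(1+t)$ is a probability measure. By the maximum principle, $(1+t)R_t$ is a contraction from $L^\infty(\Gamma)$ to $C(\Gamma)$. Hence so is $L_u^{-\beta}$, for every $\beta>0$.

For $h\in L^\infty(\Gamma)$, the operators $t+L_{u+\tau h}:H^1\to H^{-1}$ form a smooth family of isomorphisms. Therefore, for $f,\varphi\in H^{-1}$,
$$
\frac{d}{d\tau}\Big|_{\tau=0}\langle(t+L_{u+\tau h})^{-1}f,\varphi\rangle=-\int_\Gamma ha\,(R_tf)'(R_t\varphi)'. \tag{2.4}
$$

### 2.3 Triangular Sums and Martingales

We recall the Rademacher–Menshov decomposition. Repeatedly halving a block of $N$ consecutive integers divides its pairs $j<k$ into at most $\lceil\log_2N\rceil$ generations. Each generation is a union of rectangles $P^-\times P^+$ whose sides are pairwise disjoint. Thus, if $\mathcal TY$ denotes the strictly lower triangular part of an $N\times N$ matrix $Y$, then
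$$
\|\mathcal TY\|\le\lceil\log_2N\rceil\,\|Y\|. \tag{2.5}
$$
Similarly, if $(F_j)$ and $(\widetilde F_j)$ are two orthogonal families in $L^2(\Gamma)$ indexed by the block, then Cauchy–Schwarz in each generation gives
$$
\Big\|\sum_{j<k}F_j\widetilde F_k\Big\|_{L^1}\le\lceil\log_2N\rceil\Big(\sum_j\|F_j\|^2\Big)^{1/2}\Big(\sum_k\|\widetilde F_k\|^2\Big)^{1/2}. \tag{2.6}
$$

We also use two inequalities for a finite martingale $(X_m)$. Doob's inequality states that $\|\sup_m|X_m|\|_{L^2}\le2\sup_m\|X_m\|_{L^2}$. If the martingale starts at zero, Davis's inequality [11] gives
$$
\sup_m\|X_m\|_{L^1}\le C\Big\|\Big(\sum_m|X_m-X_{m-1}|^2\Big)^{1/2}\Big\|_{L^1}.
$$

## 3 Problem Formulation

Given $\beta>0$ and a source $f$, the *forward map* is $\mathcal F(u)=L_u^{-\beta}f$. We measure its stability uniformly over graphs of a given size.

**Definition 3.1 (Moduli of Stability).** Let $n\ge1$ and $0<\varepsilon\le1$. Call $(\Gamma,u_1,u_2)$ *admissible* if $\Gamma$ has at most $n$ edges, $\|u_1\|_\infty,\|u_2\|_\infty\le1$, and $\|u_1-u_2\|_\infty\le\varepsilon$. Define
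$$
\omega_\beta^{H^1}(n,\varepsilon)=\sup\ \sup_{\|f\|\le1}\|\mathcal F(u_1)-\mathcal F(u_2)\|_{H^1},
$$
$$
\omega_\beta^{\infty}(n,\varepsilon)=\sup\ \sup_{\|f\|_\infty\le1}\|\mathcal F(u_1)-\mathcal F(u_2)\|_\infty,
$$
where the outer suprema are over admissible triples.

The first modulus corresponds to the general observations of [6], which are bounded functionals on $H^1(\Gamma)$. The second corresponds to point observations. There we normalize $f$ in the uniform norm, so that its amplitude need not decrease as the network grows.

## 4 Stability Theory

### 4.1 Main Results

For $1/2\le\beta\le1$, set
$$
\Lambda_\beta(n)=\log\Big(3+\min\Big\{\log n,\frac1{2\beta-1}\Big\}\Big),
$$
with $1/0=\infty$. Thus $\Lambda_{1/2}(n)\sim\log\log n$.

**Theorem 4.1 (Sharp Stability in the Sobolev Norm).** *Let $1/2\le\beta\le1$ and $n\ge1$.*

*(i) If $\Gamma$ has at most $n$ edges, $f\in L^2(\Gamma)$, and $\|u_1\|_\infty,\|u_2\|_\infty\le M$, then*
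$$
\|\mathcal F(u_1)-\mathcal F(u_2)\|_{H^1}\le Ce^{3M/2}\Lambda_\beta(n)\,\|f\|\,\|u_1-u_2\|_\infty.
$$

*(ii) For $0<\varepsilon\le1$,*
$$
c\min\{1,\varepsilon\Lambda_\beta(n)\}\le\omega_\beta^{H^1}(n,\varepsilon)\le C\min\{1,\varepsilon\Lambda_\beta(n)\}.
$$
*The lower bound holds even among graphs of maximum degree at most three, with $u_1,u_2$ continuous and smooth on each edge.*

**Theorem 4.2 (Sharp Stability in the Uniform Norm).** *Let $\beta>0$ and $n\ge1$.*

*(i) If $\Gamma$ has at most $n$ edges, $f\in L^\infty(\Gamma)$, and $\|u_1\|_\infty,\|u_2\|_\infty\le M$, then*
$$
\|\mathcal F(u_1)-\mathcal F(u_2)\|_\infty\le\lceil\beta\rceil\sqrt{2M+\log(4n+5)}\;\|f\|_\infty\|u_1-u_2\|_\infty.
$$

*(ii) For $0<\varepsilon\le1$,*
$$
c_\beta\min\{1,\varepsilon\sqrt{\log(n+1)}\}\le\omega_\beta^\infty(n,\varepsilon)\le C_\beta\min\{1,\varepsilon\sqrt{\log(n+1)}\}.
$$
*The lower bound holds even among trees of maximum degree at most three, with $u_1,u_2$ continuous and smooth on each edge.*

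The lower bounds are proved in Subsection 4.2 and the upper bounds in Subsection 4.3.

**Remark 4.3 (Other Orders).** Theorem 4.1(i) extends (1.1) to $1/2\le\beta<1$. For $0<\beta<1/2$, the $H^1$ estimate fails on every graph. Indeed, take $u_1\equiv0$, $u_2\equiv1$, and a normalized eigenfunction $f$ of $L_0-1$ with eigenvalue $\lambda$. Then
$$
\|\mathcal F(u_1)-\mathcal F(u_2)\|_{H^1}=(1+\lambda)^{1/2}\big((1+\lambda)^{-\beta}-(1+e\lambda)^{-\beta}\big),
$$
which is unbounded as $\lambda\to\infty$. By the closed graph theorem, the difference lies outside $H^1$ for some $f\in L^2$.

For $\beta>1$, write $L_u^{-\beta}$ as the $\lceil\beta\rceil$-th power of $L_u^{-\beta_0}$, where $\beta_0\in(1/2,1]$. Telescoping, (2.2), and Theorem 4.1(i) then give the graph-independent constant $C_\beta e^{2M}$ in the $H^1$ norm.

**Remark 4.4 (Implications for the Likelihood).** Consider one observation $y=l(\mathcal F(u))+\eta$ with $\eta\sim\mathcal N(0,1)$. The squared Hellinger distance between the laws of $y$ under $u_1$ and $u_2$ is
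$$
1-\exp\big(-|l(\mathcal F(u_1)-\mathcal F(u_2))|^2/8\big).
$$
Hence the two moduli also give the order of the largest Hellinger distance, over functionals with $\|l\|_{H^{-1}}\le1$ and over point evaluations, respectively. For example, when $\beta=1$, a change of $O(1/\sqrt{\log n})$ in $u$ can change the law of a single point observation by a fixed amount. This is consistent with the well-posedness theory of [6], which concerns one fixed graph.

### 4.2 Lower Bounds

For each norm, we construct a small coefficient that changes the solution by a fixed amount. We then reduce the degrees and pass to arbitrary $\varepsilon$.

#### 4.2.1 A Lattice in a Thin Box

**Proposition 4.5.** *There are absolute constants $c_0,d_0>0$ with the following property. For every integer $d\ge d_0$, there are a graph with at most $e^{d^3}/3$ edges, an edgewise constant $u$ with $0\le u\le1/\log d$, and a bounded $f\ne0$ such that*
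$$
\|(\mathcal F(u)-\mathcal F(0))'\|\ge c_0\|f\|\qquad\text{whenever }0\le2\beta-1\le d^{-2}.
$$

*Proof.* We use $d$ sources at widely separated frequencies and record the mean gradients of their solutions in a matrix $Z$. The geometry makes $Z$ almost lower triangular. The equation makes $BZ$ almost upper triangular, where $B$ describes the coefficient. These two conditions force $Z$ to be sensitive to $B$. Throughout, $d$ is sufficiently large.

*Step 1: The coefficient matrix.* Define the real symmetric $d\times d$ matrix
$$
A_{ii}=\frac12,\qquad A_{ij}=\frac{\sin(\pi(i-j)/2)}{\pi(i-j)}\quad(i\ne j).
$$
This is the Toeplitz matrix with symbol $\mathbf 1_{[-\pi/2,\pi/2]}$, so $0\le A\le I$. Testing $\mathcal TA$ on the complex vector $(\mathrm i^j)_{j=1}^d$ gives
$$
\|\mathcal TA\|\ge\frac1d\sum_{\substack{1\le m<d\\ m\text{ odd}}}\frac{d-m}{\pi m}\ge c\log d. \tag{4.1}
$$
Set $B=I+A/\log d$, and write $B=Q^\top\operatorname{diag}(b_1,\dots,b_d)Q$ with $Q$ orthogonal. Then $1\le b_\theta\le1+1/\log d$.

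*Step 2: The graph.* On $\mathbb R^d$, introduce the rotated coordinates $\xi_j(x)=\sum_\theta Q_{\theta j}x_\theta$, and write $\partial_j=\partial/\partial\xi_j$. Put
$$
r_j=d^{-8j},\qquad\delta=d^{-6},\qquad\ell=r_d^4,\qquad\Omega=\{x:|\xi_j(x)|<r_j\text{ for all }j\}.
$$
Let $X$ be the set of $x\in\ell\mathbb Z^d$ whose cube $x+[0,\ell]^d$ meets $\Omega$. Let $\Gamma$ be the union of the stars
$$
S_x=\bigcup_{\theta=1}^d[x,x+\ell\mathbf e_\theta],\qquad x\in X,
$$
where $\mathbf e_\theta$ are the standard basis vectors. Since $\Omega$ is open and convex, the cubes are connected through common facets, so $\Gamma$ is connected. Set $u=\log b_\theta$ on edges of direction $\mathbf e_\theta$.

For the rest of this proof, divide Lebesgue measure on $\Gamma$ by $|\Gamma|$. This affects neither the operators nor the claim. Define
$$
f_j=\xi_j/r_j,\qquad\phi_j=\sqrt d\,\xi_j'.
$$
Thus $\phi_j=\sqrt d\,Q_{\theta j}$ on edges of direction $\mathbf e_\theta$. Every direction carries the same number of edges. Consequently, the $\phi_j$ are orthonormal, and
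$$
|\phi_j|\le\sqrt d,\qquad e^u\phi_i=\sum_kB_{ik}\phi_k. \tag{4.2}
$$

Each $f_j$ oscillates by at most $\delta$ on a cube. The union of the cubes therefore lies between $\Omega$ and $(1+\delta)\Omega$. Comparing averages over stars and cubes, we obtain three facts:

- The number of edges is at most $d\ell^{-d}\le e^{d^3}/3$.
- The Gram matrix of the $f_j$ differs from $I/3$ by entries of size $O(d^{-5})$.
- The part of $\Gamma$ outside $(1-\delta)\Omega$ has measure $O(d^{-5})$.

*Step 3: Integration by parts.* Choose $\chi_0\in C_c^\infty(-1,1)$ with values in $[0,1]$, equal to one on $[-1+\delta,1-\delta]$, and with $|\chi_0'|\le C/\delta$ and $|\chi_0''|\le C/\delta^2$. Set
$$
\chi=\prod_j\chi_0(\xi_j/r_j),\qquad\psi_j=\chi\,\frac{\xi_j^2-r_j^2}{2r_j}.
$$
We claim that, for $\psi\in\{\chi,\psi_1,\dots,\psi_d\}$ and $v\in H^1(\Gamma)$,
$$
\big|\langle v',\psi\phi_i\rangle+d^{-1/2}\langle v,\partial_i\psi\rangle\big|\le r_d\|v\|_{H^1}. \tag{4.3}
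$$

Every lattice edge that meets $\Omega$ belongs to $\Gamma$. Integration by parts along lattice lines therefore gives $\langle v',\psi\phi_i\rangle=-\langle v,\psi'\phi_i\rangle$.

The first and second derivatives of $\psi$ in unit directions are bounded by $K=Cd(\delta r_d)^{-2}$. Hence $g=\psi'\phi_i-d^{-1/2}\partial_i\psi$ is $O(\sqrt dK)$. Its mean on $S_x$ would vanish if $\nabla\psi$ were frozen at $x$, so this mean is $O(\sqrt dK\ell)$. Moreover, $v$ differs from its mean on $S_x$ by at most $\ell\|v'\|_{L^2(S_x)}$ in $L^2(S_x)$. Summing over stars gives
$$
|\langle v,g\rangle|\le C\sqrt dK\ell\,\|v\|_{H^1}\le r_d\|v\|_{H^1},
$$
which proves (4.3).

Let $\tilde f_j=\partial_j\psi_j$. This function equals $f_j$ on $(1-\delta)\Omega$. It is bounded by an absolute constant, because $|\xi_j^2-r_j^2|\le2\delta r_j^2$ wherever $\partial_j\chi\ne0$. Since $|\psi_j|\le r_j/2$, Step 2 and (4.3) yield
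$$
\|f_j-\tilde f_j\|\le Cd^{-2},\qquad\|\tilde f_j\|_{H^{-1}}\le2\sqrt d\,r_j. \tag{4.4}
$$

*Step 4: Two triangularity relations.* Write $L=L_u$ and $p_j=L^{-1/2}f_j$, and set $Z_{ij}=\langle p_j',\phi_i\rangle$. We claim that
$$
|(BZ)_{ij}|\le Cd^{-2}\quad(i>j),\qquad\qquad|Z_{ij}|\le Cd^{-2}\quad(i<j). \tag{4.5}
$$

Since $f_j\in H^1$, we have $p_j\in D(L)$ and
$$
\|(L-1)p_j\|\le\|L^{1/2}f_j\|\le\frac{C}{\sqrt d\,r_j}.
$$
By (4.2),
$$
|(BZ)_{ij}|=\sqrt d\,|\langle e^up_j',\xi_i'\rangle|=\sqrt d\,|\langle(L-1)p_j,\xi_i\rangle|\le C\frac{r_i}{r_j}.
$$
This proves the first estimate.

For the second, put $\tilde p_j=L^{-1/2}\tilde f_j$. By (2.2) and (4.4),
$$
\|\tilde p_j\|_{H^1}\le C,\qquad\|p_j-\tilde p_j\|_{H^1}\le Cd^{-2},\qquad\|\tilde p_j\|\le C\sqrt d\,r_j.
$$
Step 2 also gives $\|(1-\chi)\phi_i\|\le Cd^{-2}$. Applying (4.3) with $\psi=\chi$, we obtain
$$
|Z_{ij}|\le|\langle\tilde p_j',\chi\phi_i\rangle|+Cd^{-2}\le C\frac{r_j}{\delta r_i}+Cd^{-2}.
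$$
This proves the second estimate.

Let $Z^0$ be the corresponding matrix for $L_0$. The same argument proves (4.5) for $Z^0$, with $B$ replaced by $I$. Thus $\|Z^0-D\|\le C/d$, where $D$ is the diagonal part of $Z^0$.

*Step 5: The diagonal.* Let $P$ be the spectral projection of $L_0^{1/2}$ onto $[0,\mu]$, where $\mu=1/(8\sqrt d\,r_j)$. By (4.4),
$$
\|Pf_j\|\le\mu\|\tilde f_j\|_{H^{-1}}+o(1)\le\tfrac14+o(1),
$$
uniformly in $j$. Hence $\langle L_0^{1/2}f_j,f_j\rangle\ge\mu(\frac13-\frac1{16}-o(1))$, and
$$
D_{jj}=\sqrt d\,r_j\big\langle(L_0^{1/2}-L_0^{-1/2})f_j,f_j\big\rangle\ge\frac{13}{384}-o(1)\ge\frac1{32}. \tag{4.6}
$$

*Step 6: Conclusion.* Put $Y=Z-D$. By (4.5), the strictly upper triangular part of $Y$ has norm $O(1/d)$. Therefore $\|\mathcal TY\|\le2\|Y\|+C/d$. Now
$$
\mathcal T(BZ)=\mathcal TY+\frac{(\mathcal TA)D}{\log d}+\frac{\mathcal T(AY)}{\log d}.
$$
The left side has norm $O(1/d)$ by (4.5). The middle term on the right has norm at least $c$, by (4.1) and (4.6). The last term has norm at most $C\|Y\|$, by (2.5). It follows that $\|Y\|\ge c$, and hence $\|Z-Z^0\|\ge c$.

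Choose a unit vector $\alpha\in\mathbb R^d$ with $|(Z-Z^0)\alpha|\ge c$, and set $f=\sum_j\alpha_jf_j$. Then $\|f\|\le1$ and $\|f\|_{H^1}\le C/r_d$. Bessel's inequality gives
$$
\|(L_u^{-1/2}f-L_0^{-1/2}f)'\|\ge c.
$$

Finally, let $s=2\beta-1\in[0,d^{-2}]$. For $\mu\ge1$, we have $0\le1-\mu^{-s}\le s(\log(1/r_d)+r_d\mu)$. For both $L=L_u$ and $L=L_0$, the spectral theorem therefore gives
$$
\|(L^{-1/2}-L^{-\beta})f\|_{H^1}\le Cs\,d\log d=o(1).
$$
This completes the proof. ∎

#### 4.2.2 A Biased Binary Tree

**Proposition 4.6.** *Fix $\beta>0$. For every sufficiently large integer $k$, there are a tree with at most $2\cdot8^k$ edges, an edgewise constant $u$ with $0\le u\le16/\sqrt k$, and a source with $\|f\|_\infty\le1$ such that $\|\mathcal F(u)-\mathcal F(0)\|_\infty\ge1/4$.*

*Proof.* Let $k\ge256$, $\ell=2^{-k}$, and $\varepsilon_0=16/\sqrt k$. Let $T$ be the binary tree of depth $k$, with root $o$ and edges of length $\ell$. Then $|T|\le2$. Label the two edges below each nonleaf vertex by $+1$ and $-1$, so that leaves correspond to sequences $\sigma\in\{\pm1\}^k$.

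Form $\Gamma$ by attaching $4^k$ pendant edges of length one to each leaf. Set $u=\varepsilon_0$ on edges labeled $+1$ and $u=0$ elsewhere. Set $f=0$ on $T$, and $f=\operatorname{sign}(\sum_i\sigma_i)$ on the pendant edges at $\sigma$.

Let $L$ denote either $L_u$ or $L_0$, with coefficient $a$. Let $\psi$ be the continuous function that equals $f$ on the pendant edges and is harmonic on $T$. Here harmonic means affine on each edge, with the Kirchhoff condition for $a$ at the nonleaf vertices. In particular, $|\psi|\le1$.

*Step 1: The solution is close to $\psi$.* Suppose that $|F|\le1$ and that $F=f$ on the pendant edges. Put $\lambda=1+t$ and $v=\lambda R_tF$. Then $|v|\le1$ and $|(av')'|\le2\lambda$. On $T$, the mean value theorem gives
$$
|av'|\le C/\ell+2\lambda\ell\le C\lambda2^k.
$$

On a pendant edge parametrized from $\sigma$, the function $v-f$ is a multiple of $\cosh(\sqrt\lambda(1-x))$. Its flux at $\sigma$ has modulus $\sqrt\lambda\tanh(\sqrt\lambda)\,|v(\sigma)-\psi(\sigma)|$. The $4^k$ fluxes at $\sigma$ are equal, so the Kirchhoff condition implies $|v-\psi|\le C\lambda2^{-k}$ on all pendant edges.

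On $T$, subtract from $v-\psi$ the harmonic function with the same leaf values, which is $O(\lambda2^{-k})$. The remainder $\zeta$ vanishes at the leaves and satisfies
$$
\|\zeta\|_\infty^2\le k\ell\int_Ta|\zeta'|^2\le2\lambda k\ell\,|T|\,\|\zeta\|_\infty.
$$
Thus $\|v-\psi\|_\infty\le\min\{2,C(1+t)k2^{-k}\}$.

For $\beta\le1$, (2.3) and dominated convergence give $\|L^{-\beta}F-\psi\|_\infty\to0$ as $k\to\infty$. This applies to both $F=f$ and $F=\psi$. Composing contractions, we conclude that $\|L^{-\beta}f-\psi\|_\infty\to0$ for every fixed $\beta>0$.

*Step 2: The value at the root.* Ground the leaves of $T$ and inject a unit current at $o$. By Green's identity, $\psi(o)$ is the mean of $\operatorname{sign}(\sum_i\sigma_i)$ under the distribution of the outgoing current.

The subtrees below vertices of depth $i$ are identical. Their resistance $\rho_i$ to the leaves satisfies $\rho_k=0$ and $\rho_{i-1}\le(\ell+\rho_i)/2$, so $\rho_i\le\ell$. The current splits in the same proportion at all vertices of a given depth. Hence the $\sigma_i$ are independent, and for $L=L_u$,
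$$
\mathbb E\sigma_i=\frac{\ell(1-e^{-\varepsilon_0})}{\ell(1+e^{-\varepsilon_0})+2\rho_i}\ge\frac{\varepsilon_0}8.
$$
Their sum has mean at least $2\sqrt k$ and variance at most $k$. By Chebyshev's inequality it is positive with probability at least $3/4$, so $\psi(o)\ge1/2$. For $L=L_0$, symmetry gives $\psi(o)=0$. Step 1 now proves the claim. ∎

#### 4.2.3 Bounded Degrees and Small Perturbations

**Lemma 4.7.** *Let $\Gamma$ have $n$ edges, let $u$ be edgewise constant, and let $f$ be bounded. For small $\eta>0$, there are graphs $\Gamma_\eta$ containing the edges of $\Gamma$, and continuous, edgewise smooth functions $u_\eta$, with the following properties.*

*(a) The graph $\Gamma_\eta$ has at most $3n$ edges and maximum degree at most three. It is a tree if $\Gamma$ is, and $\|u_\eta\|_\infty\le\|u\|_\infty$.*

*(b) Extend $f$ by zero. For every $\beta>0$, the solutions on $\Gamma_\eta$ for the coefficients $u_\eta$ and $0$ converge uniformly on the original edges, as $\eta\to0$, to $\mathcal F(u)$ and $\mathcal F(0)$.*

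*Proof.* Replace each vertex of degree $m>3$ by a path with $m$ vertices and edges of length $\eta$. Attach one of the original edge ends to each vertex of this path. Set $u_\eta=0$ on the new edges. On the original edges, multiply $u$ by smooth cutoffs with values in $[0,1]$ that vanish near the ends and tend to one in the interior. This gives (a).

Let $F_\eta$ be uniformly bounded functions converging to $F$ in $L^2$ on the original edges. The functions $(t+L_{u_\eta})^{-1}F_\eta$ are bounded in $H^1(\Gamma_\eta)$. Along a subsequence, they converge weakly in $H^1$ and uniformly on each original edge. Their oscillation on an inserted path is $O(\sqrt\eta)$, so the limit belongs to $H^1(\Gamma)$.

Extend test functions on $\Gamma$ by constants on the inserted paths. Passing to the limit in the weak formulation identifies the limit as $(t+L_u)^{-1}F$, so the whole family converges. Dominated convergence in (2.3) gives the same conclusion for $L_{u_\eta}^{-\beta}F_\eta$ when $\beta\le1$, and iteration gives it for all $\beta>0$. The same argument applies to the zero coefficient. ∎

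*Proof of the lower bounds in Theorems 4.1(ii) and 4.2(ii).* The $L^2$ norm of the derivative is lower semicontinuous under uniform convergence. By Lemma 4.7, we may therefore impose the stated degree and smoothness conditions in Propositions 4.5 and 4.6. This at most triples the number of edges and halves the lower bounds.

Suppose that a normalized source and a coefficient with $\|u\|_\infty\le\varepsilon_0\le1$ satisfy $\|\mathcal F(u)-\mathcal F(0)\|_V\ge c_1$. Divide the segment from $0$ to $u$ into $\lceil\varepsilon_0/\varepsilon\rceil$ equal pieces. By the triangle inequality, the corresponding modulus is at least
$$
\tfrac12c_1\min\{1,\varepsilon/\varepsilon_0\}. \tag{4.7}
$$

For Theorem 4.1, let $N=\min\{\log n,1/(2\beta-1)\}$. If $N$ is large, apply Proposition 4.5 with $d=\lfloor N^{1/3}\rfloor$. Then $e^{d^3}\le n$, $2\beta-1\le d^{-2}$, and $1/\varepsilon_0=\log d\ge c\Lambda_\beta(n)$. For Theorem 4.2 and large $n$, apply Proposition 4.6 with $k=\lfloor\log_8n\rfloor-1$. In both cases, (4.7) is the required bound.

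In the remaining cases, it suffices to prove a lower bound proportional to $\varepsilon$. Take $\Gamma=[0,\pi]$, $u\equiv1$, and $f$ proportional to $\cos x$. Then $\mathcal F(0)-\mathcal F(u)=(2^{-\beta}-(1+e)^{-\beta})f$, and (4.7) applies again. ∎

### 4.3 Upper Bounds

It suffices to prove part (i) of each theorem. The upper bounds in part (ii) then follow, since $\|\mathcal F(u)\|_{H^1}\le e^{M/2}\|f\|$ for $\beta\ge1/2$, and $\|\mathcal F(u)\|_\infty\le\|f\|_\infty$ for $\beta>0$.

#### 4.3.1 Sobolev Norm

For an edgewise $H^2$ function $v$ and an integer $j$, define
$$
[v]_j^2=4^j\|v\|^2+\|v'\|^2+4^{-j}\|v''\|^2.
$$
For a family $\mathbf v=(v_j)$ with finitely many nonzero terms, set $[\mathbf v]^2=\sum_j[v_j]_j^2$. Our first lemma treats frequencies that are high relative to a single edge. Its proof uses the standard comparison between a paraproduct and a martingale transform.

**Lemma 4.8.** *Let $I$ be an interval with $2^{-m_0}\le|I|<2^{1-m_0}$, where $m_0\in\mathbb Z$. For finite families $\mathbf v,\mathbf w$ in $H^2(I)$ indexed by $j\ge m_0$,*
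$$
\Big\|\sum_jv_j'\Big\|_{L^2(I)}\le C[\mathbf v],\qquad\Big\|\sum_{j<k}v_j'w_k'\Big\|_{L^1(I)}\le C[\mathbf v][\mathbf w].
$$

*Proof.* For $m\ge m_0$, let $\mathsf E_m$ average over the partition of $I$ into $2^{m-m_0}$ equal intervals. Set $\mathsf E_{m_0-1}=0$ and $\mathsf D_m=\mathsf E_m-\mathsf E_{m-1}$. Poincaré's inequality gives
$$
\|v_j'-\mathsf E_mv_j'\|\le C2^{j-m}[v_j]_j\qquad(m\ge j).
$$
For $m_0\le m<j$, apply (2.1) on each partition interval $J$ to get
$$
\|\mathsf E_mv_j'\|^2\le\sum_J\frac4{|J|}\sup_J|v_j|^2\le C2^{m-j}[v_j]_j^2.
$$
In particular, $\|\mathsf D_mv_j'\|\le C2^{-|m-j|/2}[v_j]_j$.

Write $V=\sum_jv_j'$ and $V_m=\sum_{j\le m}v_j'$, and define $W,W_m$ similarly. Young's inequality for sequences yields
$$
\|V\|^2=\sum_m\|\mathsf D_mV\|^2\le C[\mathbf v]^2,\qquad\sum_m\|V_m-\mathsf E_mV\|^2\le C[\mathbf v]^2. \tag{4.8}
$$
The same bounds hold for $\mathbf w$. Since $W_m=W_{m-1}+w_m'$, they imply $\sum_m\|W_m-\mathsf E_{m-1}W\|^2\le C[\mathbf w]^2$.

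Let $m_1$ exceed every index in the two families, and write $\approx$ for equality up to an $L^1$ error of at most $C[\mathbf v][\mathbf w]$. By these bounds and Cauchy–Schwarz,
$$
\begin{aligned}
\sum_kV_{k-1}w_k'&\approx\sum_k(\mathsf E_{k-1}V)w_k'=\sum_{m=m_0}^{m_1}(\mathsf D_mV)(W-W_m)\\
&\approx(\mathsf E_{m_1}V)W-\sum_{m=m_0}^{m_1}(\mathsf E_{m-1}W)\mathsf D_mV.
\end{aligned}
$$
The first term has $L^1$ norm at most $\|V\|\|W\|$. The last sum is a martingale whose square function is at most $\sup_m|\mathsf E_mW|\,(\sum_m|\mathsf D_mV|^2)^{1/2}$. The inequalities of Davis and Doob bound its $L^1$ norm by $C\|V\|\|W\|$. Now apply (4.8). ∎

The next lemma shows that a function of low frequency has little energy on a very short edge.

**Lemma 4.9.** *If $\Gamma$ has at most $n$ edges and $v\in D(L_0)$, then $\|v'\|_\infty\le C\sqrt n\,2^{j/2}[v]_j$ for every integer $j$.*

*Proof.* Call an edge long if $\ell_e\ge2^{-j}$. Applying (2.1) to $v'$ and using Cauchy–Schwarz gives
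$$
\sum_{e\text{ long}}\sup_e|v'|\le C\sqrt n\,2^{j/2}[v]_j.
$$
The union $S$ of the other edges has length at most $n2^{-j}$. Let $\Phi:\mathbb R\to[0,1]$ be nondecreasing and Lipschitz. Integrate by parts on $S$, and use the Kirchhoff condition to express the vertex terms through the long edges. This gives
$$
\int_Sv'(\Phi\circ v)'\le\|v''\|_{L^1(S)}+2\sum_{e\text{ long}}\sup_e|v'|\le C\sqrt n\,2^{j/2}[v]_j.
$$
The integrand is nonnegative.

Let $x$ be an interior point of an edge in $S$ with $v'(x)\ne0$, and let $J$ be a small interval around $x$. Choose $\Phi$ to increase affinely from zero to one on $v(J)$. The integral over $J$ is then $\int_J|v'|^2/\int_J|v'|$. It tends to $|v'(x)|$ as $J$ shrinks, which proves the claim. ∎

**Proposition 4.10.** *Let $\Gamma$ have at most $n$ edges, and let $\mathbf v,\mathbf w$ be finite families in $D(L_0)$ indexed by $j\ge0$. Suppose that each of the families $(v_j')$ and $(w_j')$ is orthogonal in $L^2(\Gamma)$. Then, for $1/2\le\beta\le1$ and $s=2\beta-1$,*
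$$
\Big\|\sum_{j<k}2^{-sj}v_j'w_k'\Big\|_{L^1(\Gamma)}\le C\Lambda_\beta(n)[\mathbf v][\mathbf w].
$$

*Proof.* Normalize $[\mathbf v]=[\mathbf w]=1$. If $s>0$, divide the indices into blocks $[rN,(r+1)N)$, where $N=\lceil1/s\rceil$ and $r\ge0$. By (2.6), the pairs within blocks contribute at most $\lceil\log_2N\rceil$ in total. By orthogonality, the pairs with $j$ in block $r$ and $k$ in a later block contribute at most $2^{-r}$. This gives the bound $C\log(3+1/s)$.

It remains to prove the bound $C\log(3+\log n)$. Absorbing $2^{-sj}$ into $v_j$, we may assume that $s=0$. Now set $N=\lceil2\log_2n\rceil+1$. For each edge, define integers $m_e$ and $r_e$ by
$$
2^{-m_e}\le\ell_e<2^{1-m_e},\qquad r_e=\lfloor m_e/N\rfloor.
$$
Call an index *middle* for $e$ if it lies in $[(r_e-1)N,(r_e+1)N)$. Call it *low* or *high* if it lies below or above this window. On each edge, split $\sum_jv_j'$ accordingly into $V^{\rm lo}+V^{\rm mid}+V^{\rm hi}$, and split $\sum_jw_j'$ in the same way.

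*Low indices.* These satisfy $j<m_e-N$. By Lemma 4.9,
$$
\sum_{j\text{ low}}\|v_j'\|_{L^2(e)}\le C\sqrt n\sum_{j<m_e-N}2^{(j-m_e)/2}\le\frac C{\sqrt n},
$$
and likewise for $\mathbf w$. Summing over the edges shows that $\|V^{\rm lo}\|,\|W^{\rm lo}\|\le C$, and that pairs of low indices contribute at most $C$.

*High indices.* These satisfy $j>m_e$. Apply Lemma 4.8 on each edge and sum using Cauchy–Schwarz. We obtain $\|V^{\rm hi}\|,\|W^{\rm hi}\|\le C$, and pairs of high indices contribute at most $C$.

*Middle indices.* Group the edges by $r_e$, and bound the integral over each group by the integral over all of $\Gamma$. Each window has length $2N$, and each index belongs to at most two windows. Orthogonality gives $\|V^{\rm mid}\|,\|W^{\rm mid}\|\le\sqrt2$. By (2.6), pairs of middle indices contribute at most $2\lceil\log_2(2N)\rceil$.

The remaining pairs sum to $V^{\rm lo}(W^{\rm mid}+W^{\rm hi})+V^{\rm mid}W^{\rm hi}$, whose $L^1$ norm is at most $C$. ∎

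*Proof of Theorem 4.1(i).* Fix $u$ and $h$ with $\|u\|_\infty\le M$ and $\|h\|_\infty\le1$. Write $L=L_u$ and $\mathfrak h(v,w)=\int_\Gamma hav'w'$, so that $|\mathfrak h(v,w)|\le\|L^{1/2}v\|\|L^{1/2}w\|$. For $f,\varphi\in L^2$, set
$$
\mathcal B(f,\varphi)=\int\mathfrak h(R_tf,R_t\varphi)\,\nu_\beta(dt).
$$
The integrand is bounded in modulus by $\|f\|\|\varphi\|/(1+t)$. Hence $\mathcal B$ is continuous on $L^2\times L^2$. By (2.3) and (2.4), $-\mathcal B(f,\varphi)$ is the derivative of $\langle\mathcal F(u),\varphi\rangle$ in the direction $h$. We claim that
$$
|\mathcal B(f,\varphi)|\le Ce^M\Lambda_\beta(n)\,\|f\|\,\|L^{-1/2}\varphi\|. \tag{4.9}
$$
Given (4.9), the theorem follows from (2.2), integration along the segment from $u_1$ to $u_2$, and the density of $L^2$ in $H^{-1}$.

To prove (4.9), we may assume that $f$ and $z=L^{-1/2}\varphi$ are finite sums of eigenfunctions. Let $f_j,z_j$ be their components in the spectral interval $[2^j,2^{j+1})$ of $L^{1/2}$. For $j\ge k$, (2.3) and $\beta\ge1/2$ give
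$$
|\mathcal B(f_j,L^{1/2}z_k)|\le C\|f_j\|\|z_k\|\int\frac{2^j}{t+4^j}\,\frac{4^k}{t+4^k}\,\nu_\beta(dt)\le C2^{k-j}\|f_j\|\|z_k\|.
$$
For $j<k$, use $R_tL^{1/2}=L^{-1/2}-tR_tL^{-1/2}$. The second term contributes at most
$$
C\|f_j\|\|z_k\|\int\frac{2^j}{t+4^j}\,\frac t{t+4^k}\,\nu_\beta(dt)\le C2^{j-k}\|f_j\|\|z_k\|.
$$
Set $s=2\beta-1$, $v_j=2^{sj}L^{-\beta}f_j$, and $w_k=L^{-1/2}z_k$. Summing the preceding estimates, we find
$$
\mathcal B(f,\varphi)=\sum_{j<k}2^{-sj}\mathfrak h(v_j,w_k)+O(\|f\|\|z\|). \tag{4.10}
$$

Reparametrize each edge by $dy=dx/a$. This produces a metric graph $\widetilde\Gamma$ with the same number of edges. For $v\in D(L)$, we have $\partial_yv=av'$ and $\partial_y^2v=-a(L-1)v$. Thus $v_j$ and $w_k$ belong to the domain of $L_0$ on $\widetilde\Gamma$. Moreover, for $j\ne k$,
$$
\int_{\widetilde\Gamma}\partial_yv_j\,\partial_yv_k\,dy=\langle(L-1)v_j,v_k\rangle=0.
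$$
With brackets computed on $\widetilde\Gamma$ and norms on $\Gamma$,
$$
[v_j]_j^2\le e^M4^j\|v_j\|^2+\|L^{1/2}v_j\|^2+e^M4^{-j}\|Lv_j\|^2\le6e^M\|f_j\|^2.
$$
The same statements hold for $w_k$, with $z_k$ in place of $f_j$. Finally, $\mathfrak h(v_j,w_k)=\int_{\widetilde\Gamma}h\,\partial_yv_j\,\partial_yw_k\,dy$. Applying Proposition 4.10 on $\widetilde\Gamma$ to the sum in (4.10) proves (4.9). ∎

#### 4.3.2 Uniform Norm

*Proof of Theorem 4.2(i) for $\beta=1$.* Fix $u$ with $\|u\|_\infty\le M$ and a point $x\in\Gamma$. Insert a vertex at $x$, so that there are at most $n+1$ edges. Let $p=L_u^{-1}f$, and let $G=L_u^{-1}\delta_x$ be Green's function:
$$
\int_\Gamma(Gv+aG'v')=v(x)\qquad\text{for all }v\in H^1(\Gamma). \tag{4.11}
$$
Taking $v=1$ gives $\int_\Gamma G=1$, and the maximum principle gives $0<G\le G(x)$. By (2.4), the derivative of $p(x)$ in a direction $h$ is bounded in modulus by
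$$
\|h\|_\infty\Big(\int_\Gamma aG|p'|^2\Big)^{1/2}\Big(\int_\Gamma\frac{a|G'|^2}G\Big)^{1/2}. \tag{4.12}
$$

Test the equation for $p$ with $Gp$, test (4.11) with $p^2/2$, and subtract. This gives
$$
\int_\Gamma aG|p'|^2=\int_\Gamma G\Big(fp-\frac{p^2}2\Big)-\frac{p(x)^2}2\le\frac12\|f\|_\infty^2. \tag{4.13}
$$
Testing (4.11) with $\log G$ and applying Jensen's inequality gives
$$
\int_\Gamma\frac{a|G'|^2}G=\int_\Gamma G\log\frac{G(x)}G\le2\log\Big(\sqrt{G(x)}\int_\Gamma\sqrt G\Big). \tag{4.14}
$$

On each edge, the flux $J=aG'$ satisfies $J'=G>0$. The edge therefore splits into at most two segments on which $G$ is strictly monotone. Orient such a segment so that $G$ increases from an initial value $G_0$. Since $(J^2)'=a(G^2)'$, we have
$$
G'\ge e^{-3M/2}\sqrt{G^2-G_0^2}\ge e^{-3M/2}\sqrt{G(G-G_0)}.
$$
Dividing by $\sqrt{G-G_0}$ and integrating bounds the integral of $\sqrt G$ over the segment by $2e^{3M/2}\sqrt{G(x)}$. Together with $G\le G(x)$, this yields
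$$
\int_\Gamma\sqrt G\le\sqrt{G(x)}\,\min\{4(n+1)e^{3M/2},|\Gamma|\}.
$$

Next, $\min G\le|\Gamma|^{-1}$ and $G(x)=\int_\Gamma(G^2+a|G'|^2)$. Therefore
$$
G(x)^2\le|\Gamma|^{-2}+2\int_\Gamma|GG'|\le|\Gamma|^{-2}+e^{M/2}G(x),
$$
so $G(x)\le e^{M/2}+|\Gamma|^{-1}$. Consequently,
$$
\sqrt{G(x)}\int_\Gamma\sqrt G\le(4n+5)e^{2M}.
$$
By (4.13) and (4.14), the quantity in (4.12) is at most $\|h\|_\infty\|f\|_\infty\sqrt{2M+\log(4n+5)}$. Integrating from $u_1$ to $u_2$ completes the proof. ∎

*Proof of Theorem 4.2(i) for general $\beta$.* The operator $(1+t)R_t$ is $L_u^{-1}$ on the graph dilated by $\sqrt{1+t}$. The bound for $\beta=1$ does not depend on the edge lengths, so it also holds for $(1+t)R_t$. Integrating against the probability measure $\nu_\beta(dt)/(1+t)$ proves the result for $\beta\le1$. For $\beta>1$, write $L_u^{-\beta}$ as a product of $\lceil\beta\rceil$ contractions of order at most one, and telescope. ∎

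## 5 Conclusions

We have determined the worst-case stability of elliptic forward maps over metric graphs with at most $n$ edges, for log-coefficients bounded by one. For square-integrable sources, the $H^1$ estimate of [6] extends exactly to $\beta\ge1/2$, and its constant has order $\log\log n$ at the endpoint. For bounded sources and point observations, the constant has order $\sqrt{\log n}$ at every fixed $\beta>0$. In these two settings, no modulus of continuity is valid on all graphs at once.

Three questions remain. (1) Our $H^1$ examples come from high-dimensional lattices, and we have not determined the sharp rate on planar graphs. (2) We have not optimized the joint dependence on $n$ and $M$. (3) The perturbations in our examples are adapted to the graph, and typical draws from a Whittle–Matérn prior may have a smaller effect.
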